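\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[a4paper,textwidth=170mm,textheight=672pt,centering]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}

\title{\large\bfseries Pooling Short Records Reveals a Limited Tail:\\
A Sharp L-Moment Cutoff and Exact Asymptotic Limits\\ for Average Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantiles are often needed at return periods far longer than the record, in systems that supply many short records with different distributions. We determine how far pooling such records can reach. There are $T$ independent entries with $N$ conditionally i.i.d.\ nonnegative observations each, and the target is the quantile function averaged over the population of entries. As $N\to\infty$ with $T\ge N$, the answer is governed by an explicit order $R(N,T)$, which is asymptotic to $\sqrt{N\log T}$ when $\log T=o(N)$. For bounded responses, L-moments of order below $(1-\eps)R$ are estimable with error negligible against their range. Above $(1+\eps)R$, the estimate zero is asymptotically minimax. Our main result allows unbounded tails. It assumes a second-moment bound on record maxima, and an average quantile function whose derivative is bounded below and regularly varying, with tail index in $[0,1/2)$. At return period $R^2/z^2$, we find the exact asymptotic width of the shortest honest confidence interval, in the worst case over heterogeneity, as an explicit Bessel-function expression in $z$. One band attains this width without knowing the tail index or scale. For responses in $[0,1]$ and $T\gg N\log N$, we also show that the minimax integrated absolute error is asymptotic to $\pi/\{4R(N,T/\sqrt N)\}$. This gives the exact constant for learning a population of binomial parameters in that range.
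\end{abstract}
\noindent\textbf{Keywords:} Bessel functions; binomial mixtures; extreme quantiles; honest confidence intervals; L-moments; minimax constants.

\section{Introduction}\label{sec:intro}

A levee, a reservoir or an insurance contract may be designed for an event that occurs once in a thousand seasons, while the available record covers a few hundred at most. The usual response is to pool. Many catchments, days or products are observed over the same short period, and together they contain many rare events. If all $T$ entries shared one distribution, records of length $N$ would reach return periods of order $NT$. A single record reaches order $N$. Real entries differ in ways that are poorly understood, so it matters where between these two orders the information ends.

Li \cite{li} meets this question in a construction of predictive quantile functions from L-moments. That work assumes no smoothness across output entries, retains eight L-moments, and evaluates quantiles up to level $0.9999$. Its diagnostics show that eight exact L-moments leave a large error at that level, and that further orders would demand more accuracy in estimation and selection. Three questions follow. How many L-moments can the data supply? Can another method extract tail information that L-moments miss? At what level does it become impossible to tell which of two quantile forecasts is better?

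This paper answers these questions for independent entries with replicated observations. Specifically, each entry draws its own quantile function from an unknown population, and we study the population average $\bar Q$. We place no parametric model on the entries and do not require a common shape.

We first identify a sharp cutoff $R=R(N,T)$ (Sections~\ref{sec:model} and~\ref{sec:cutoff}). It follows from two inequalities for Bernstein polynomials that have the same exponent and lose no power of $N$. For bounded responses, L-moments below the cutoff are learned almost exactly. Those above it cannot be learned in the minimax sense, although unbiased estimators exist up to order $N$.

We then treat extreme quantiles under a regularly varying tail and a moment bound on record maxima (Section~\ref{sec:tail}). At exceedance probability $p\sim z^2/R^2$, the shortest honest interval has worst-case asymptotic width
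\[
2\Big/\max_{\alpha\in\{-\xi,\,1-\xi\}}\int_0^z vJ_\alpha(v)^2\,dv
\]
in units of the local tail scale. Here $\xi\in[0,1/2)$ is the tail index and $J_\alpha$ is the Bessel function of the first kind. The lower bound applies to every procedure, and a band computed from sample L-moments attains it. Pooling therefore reaches return periods of order $R^2\asymp N\min(N,\log T)$.

Finally, for bounded responses and $T\gg N\log N$, a tapered L-moment construction attains the exact minimax constant for integrated absolute error (Section~\ref{sec:construction}). All proofs are in the Supplement.

\paragraph{Related work.}
L-moments \cite{hosking} are the standard tool of regional frequency analysis, which pools sites assumed to share a shape \cite{hw}. Pooled extreme-value estimators likewise use common tail features \cite{daouia}. Without such assumptions, $\bar Q$ is the quantile function of a Wasserstein barycenter \cite{bigot}. Peng et al.\ \cite{peng} connect its estimation from sparse samples to binomial mixtures. The preprint \cite{three} obtains minimax rates for the barycenter by averaging unbiased sample L-moments.

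For binomial mixtures, Tian et al.\ \cite{tian} and Vinayak et al.\ \cite{vinayak} establish the Wasserstein rates $1/N$ and $1/\sqrt{N\log T}$ up to constants. Musco et al.\ \cite{musco} extend the range in which maximum likelihood attains the latter. Lee and Kennedy \cite{lee} find rates for smooth mixing densities, and \cite{threshold} finds rates for threshold functionals. To our knowledge, these works neither locate the cutoff to first order, nor give an exact minimax constant, nor determine confidence widths beyond the record length.

Several of our tools are established. Pairing unbiased polynomial estimators with moment matching, and the resulting logarithmic gain, come from the unseen-species literature \cite{osw,wy}. Complex-analytic bounds serve a similar purpose in population recovery \cite{psw}. Optimizing a functional over a confidence set of mixing measures follows \cite{iw}. Bounds from exactly known moments go back to Chebyshev, Markov and Stieltjes \cite{ks}, and Mallows \cite{mallows} gives such bounds in terms of expected order statistics. Our contribution is to determine how many exact moments the noisy data are worth, and to derive the resulting exact limits.

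\section{Model and motivation}\label{sec:model}

Let $Q_1,\dots,Q_T$ be independent draws from a population $\Pi$ of nonnegative, left-continuous quantile functions. Given these, the responses are independent, and $Y_{t1},\dots,Y_{tN}$ have quantile function $Q_t$. We assume $\E Y_{t1}<\infty$ and write
\[
\bar Q(u)=\E Q_t(u),\qquad M_t=\max_nY_{tn}.
\]
A forecast $q$ applied to all entries has mean squared quantile error $\{q-\bar Q(u)\}^2+\Var Q_t(u)$. Even the simplest comparison of two forecasts is therefore a question about $\bar Q$.

Each nonnegative integrable $Q$ corresponds to a measure $\nu$ on $(0,1]$ with $\int s\,d\nu<\infty$, and conversely, through
\begin{equation}\label{eq:nu}
Q(1-p)=\nu((p,1]).
\end{equation}
We call $\nu$ the spacing measure. It is the image of Lebesgue measure on $[0,\infty)$ under the survival function, restricted to $(0,1]$. The spacing measure of $\bar Q$ is the mean of those of the entries. With $P_j$ the Legendre polynomial, the L-moments are
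\begin{equation}\label{eq:lmom}
L_r(Q)=\int_0^1Q(u)P_{r-1}(2u-1)\,du=\int h_r\,d\nu,\qquad h_r(s)=\int_0^sP_{r-1}(1-2p)\,dp.
\end{equation}
Knowing $L_1,\dots,L_D$ is thus the same as knowing $\int g\,d\nu$ for all polynomials $g$ of degree at most $D$ with $g(0)=0$.

Let $b_j(s)=\binom Njs^j(1-s)^{N-j}$. A polynomial of degree at most $N$ has a unique expansion $g=\sum_{j=0}^Ng[j]\,b_j$. If $g(0)=0$, then $g[0]=0$, and we define
\begin{equation}\label{eq:U}
U(g)=\frac1T\sum_{t=1}^T\int_0^\infty g\big[\#\{n:Y_{tn}>y\}\big]\,dy .
\end{equation}
The count is conditionally binomial and vanishes for $y\ge M_t$. Hence, with $\nu$ the spacing measure of $\bar Q$,
\begin{equation}\label{eq:unbiased}
\E U(g)=\int g\,d\nu,\qquad \Var U(g)\le\frac{\E M_1^2}T\max_jg[j]^2 .
\end{equation}
In particular, $U(h_r)$ is the average of the usual unbiased sample L-moments.

Put $I(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ on $[0,1]$. Define $R=R(N,T)$ by
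\begin{equation}\label{eq:R}
NI(R/N)=\log T\quad\text{if }T\le4^N,\qquad R=N\quad\text{if }T>4^N.
\end{equation}
The ratio $I(x)/x^2=\sum_{k\ge1}x^{2k-2}/\{k(2k-1)\}$ increases from $1$ to $\log4$. Consequently
\begin{equation}\label{eq:Rsize}
N\min(N,\log T/\log4)\le R^2\le N\log T,
\end{equation}
and $R\sim\sqrt{N\log T}$ when $\log T=o(N)$.

All limits are taken as $N\to\infty$ along an arbitrary sequence $T\ge N$. We identify $s\in[0,1]$ with $\theta\in[0,\pi]$ through $s=\sin^2(\theta/2)$. Polynomials in $s$ are then cosine polynomials in $\theta$ of the same degree.

\section{The learnable L-moments}\label{sec:cutoff}

The first proposition controls the noise in \eqref{eq:unbiased}. The norm $\|g\|_\infty$ is taken over $[0,1]$.

\begin{proposition}[Coefficient growth]\label{prop:coef}
There is an absolute constant $C$ such that every polynomial $g$ of degree at most $D\le N$ satisfies
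\[
\max_j|g[j]|\le C(1+D/\sqrt N)\,e^{NI(D/N)/2}\,\|g\|_\infty .
\]
\end{proposition}

For comparison, \cite[Lemma 4.4]{vinayak} gives $(N+1)e^{D^2/N}$ for Chebyshev polynomials. The second proposition shows that higher degrees are damped by the same exponential factor. Write $\|\Delta\|$ for total variation norm.

\begin{proposition}[Domination by a binomial mixture]\label{prop:dom}
Let $\Delta$ be a finite signed measure on $[0,1]$ that annihilates all polynomials of degree at most $D$, where $1\le D<N$. There is a probability measure $\lambda$ on $[0,1]$ such that
\[
\Big|\int b_j\,d\Delta\Big|\le3e^{-NI(D/N)/2}\,\|\Delta\|\int b_j\,d\lambda,\qquad j=0,\dots,N.
\]
\end{proposition}

The bound holds for each count separately, and its right side is a multiple of a possible distribution of the data. A small fraction of entries drawn from $\lambda$ can therefore conceal $\Delta$.

Let $\cP_{[0,1]}$ contain the populations with responses in $[0,1]$. Let $\ell_r=\|h_r\|_\infty$, which is the largest value of $|L_r(\bar Q)|$ over this class.

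\begin{theorem}[Sharp cutoff]\label{thm:cutoff}
Fix $\eps\in(0,1)$ and let the order $r$ depend on $N$. If $r\le(1-\eps)R$, then
\[
\sup_{\cP_{[0,1]}}\E|U(h_r)-L_r(\bar Q)|\le T^{-\eps/2+o(1)}\ell_r .
\]
If $r\ge(1+\eps)R$, then, with the infimum over all estimators,
\[
\inf_{\widehat L}\sup_{\cP_{[0,1]}}\E|\widehat L-L_r(\bar Q)|=\{1-o(1)\}\ell_r .
\]
\end{theorem}

Above the cutoff, no estimator asymptotically improves on reporting zero.

\section{Extreme quantiles}\label{sec:tail}
\subsection{A confidence band from L-moments}

We now allow unbounded responses. For a fixed $K$, let $\cP_K$ contain all populations with
\begin{equation}\label{eq:class}
0<\E M_1<\infty,\qquad \E M_1^2\le K(\E M_1)^2 .
\end{equation}
This condition bounds the coefficient of variation of the record maximum and does not depend on response units. An interval is \emph{honest at level $1-\gamma$} if its coverage is at least $1-\gamma-o(1)$ uniformly over $\cP_K$.

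Let $e_m=1-\cos m\theta$, $c_m(\nu)=\int e_m\,d\nu$ and $\widehat c_m=U(e_m)$. Thus $\widehat c_m$ is a fixed linear combination of the first $m$ averaged sample L-moments. With $\bar M=T^{-1}\sum_tM_t$, let $\cC$ contain every spacing measure $\nu'$ such that
\begin{equation}\label{eq:band}
\frac1R\sum_{1\le m\le R}e^{-NI(m/N)/2}\,|\widehat c_m-c_m(\nu')|\le\frac{\bar M\log T}{\sqrt T}.
\end{equation}
The band at level $1-p$ is the interval $\{\nu'((p,1]):\nu'\in\cC\}$. Its endpoints are values of linear programs over measures. It uses neither $K$ nor a tail model.

\subsection{The exact width}

We evaluate width at a fixed nonnegative quantile function $Q_*$ with the following property.

\medskip\noindent\textbf{Tail condition.} $Q_*$ is continuously differentiable on $(0,1)$ with $\inf Q_*'>0$. For some $\xi\in[0,1/2)$, the local scale $a(s)=sQ_*'(1-s)$ satisfies $a(xs)/a(s)\to x^{-\xi}$ as $s\downarrow0$, for every $x>0$.

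\medskip\noindent
Examples are the lognormal laws, gamma laws with shape at least one, and generalized Pareto laws with $0\le\xi<1/2$. The condition concerns only the average curve. Individual entries may have atoms, gaps and unrelated tails. Define
\begin{equation}\label{eq:W}
\cB_\alpha(z)=\frac12\int_0^zvJ_\alpha(v)^2\,dv,\qquad
\cW_\xi(z)=\frac1{\max\{\cB_{-\xi}(z),\,\cB_{1-\xi}(z)\}} .
\end{equation}
Also let $K_\xi=\Gamma(1-2\xi)/\Gamma(1-\xi)^2$. This is the limit of $\E M_1^2/(\E M_1)^2$ when every entry follows $Q_*$.

\begin{theorem}[Exact confidence width beyond the record]\label{thm:tail}
Let $Q_*$ satisfy the tail condition, fix $K>K_\xi$, and suppose $R\sqrt p\to z\in(0,\infty)$. The following hold for every fixed $\eta\in(0,\cW_\xi(z))$.

\smallskip\noindent\textnormal{\textbf{(a) Attainment.}}
Uniformly over $\cP_K$, the band covers $\bar Q$ at all levels with probability tending to one. Uniformly over populations in $\cP_K$ with $\bar Q=Q_*$, its width at level $1-p$ is at most $\{\cW_\xi(z)+\eta\}a(p)$ with probability tending to one.

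\smallskip\noindent\textnormal{\textbf{(b) Optimality.}}
For all large $N$ there is $\Pi_0\in\cP_K$ with $\bar Q=Q_*$ and the following property. Every interval for $\bar Q(1-p)$ that is honest at level $1-\gamma>1/2$ has width at least $\{\cW_\xi(z)-\eta\}a(p)$ with $\Pi_0$-probability at least $1-2\gamma-o(1)$.

\smallskip\noindent\textnormal{\textbf{(c) Validation.}}
For all large $N$ there are $\Pi_1,\Pi_2\in\cP_K$ whose values $q_1,q_2$ of $\bar Q(1-p)$ differ by at least $\{\cW_\xi(z)-\eta\}a(p)$, with the following property. Every rule for choosing between the forecasts $q_1$ and $q_2$ selects the one with larger mean squared quantile error with probability at least $1/2-o(1)$ under one of these populations.
\end{theorem}

The proof also shows that $\cW_\xi(z)a(p)$ is asymptotically the largest jump at level $1-p$ among nonnegative quantile functions that share their first $\lfloor R\rfloor$ L-moments with $Q_*$. In this sense, all $NT$ observations are worth $R$ noiseless L-moments. No other summary of the data gives a shorter honest interval in the worst case.

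The standard expansions of $J_\alpha$ give
\[
\cW_\xi(z)\sim\frac{2\pi}z\quad(z\to\infty),\qquad
\cW_\xi(z)\sim\Gamma(1-\xi)\Gamma(2-\xi)\,(2/z)^{2-2\xi}\quad(z\downarrow0).
\]
The width is small relative to the tail scale when the return period $1/p$ is a small multiple of $R^2$, and it grows without bound as that multiple increases. When $\log T=o(N)$, doubling the return period at a given relative width requires squaring the number of entries.

\section{Quantile construction}\label{sec:construction}
\subsection{An exactly minimax taper}

For responses in $[0,1]$ and an integer $D\le N$, define
\begin{equation}\label{eq:favard}
\widetilde Q_D\{\cos^2(\theta/2)\}=1-\frac\theta\pi-\frac1D\sum_{m=1}^{D-1}\cot\Big(\frac{m\pi}{2D}\Big)(1-\widehat c_m)\sin m\theta .
\end{equation}
The cotangent weights are those of Favard \cite[Chapter 7]{dl}. As in \cite{li}, we repair the expansion by clipping and rearrangement. Let $\widehat Q_D$ be the increasing rearrangement of $\widetilde Q_D$ after clipping to $[0,1]$.

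\begin{theorem}[Exact integrated error]\label{thm:L1}
Suppose $T/(N\log N)\to\infty$, and let $R_1=R(N,T/\sqrt N)$. Then
\[
\inf_{\widehat Q}\sup_{\cP_{[0,1]}}\E\int_0^1|\widehat Q-\bar Q|\,du=\{1+o(1)\}\frac\pi{4R_1}.
\]
The same holds over the subclass in which every entry is Bernoulli. For fixed $\eps\in(0,1)$ and $D=\lfloor(1-\eps)R_1\rfloor$, the maximal risk of $\widehat Q_D$ is at most $\{1+o(1)\}\pi/(4D)$.
\end{theorem}

For Bernoulli entries, $p\mapsto\bar Q(1-p)$ is the survival function of the success probability. The loss is then the Wasserstein distance studied in \cite{tian,vinayak}. Under the condition of the theorem, the minimax risk is asymptotic to $\pi/\{4\sqrt{N\log(T/\sqrt N)}\}$ if $\log T=o(N)$, and to $\pi/(4N)$ if $T\ge4^N$. Equation \eqref{eq:R} gives the transition between them. The value $T/\sqrt N$ replaces $T$ because the population can be spread over roughly $\sqrt N$ regions that must be resolved separately.

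\subsection{Discussion}

The hydrology data in \cite{li} have $N=172$ and $T=3{,}780$, for which $R\approx37$ and $R^2\approx1{,}400$. For an exponential tail, formal substitution in \eqref{eq:W} gives widths of about $4$ and $29$ scale units at levels $0.999$ and $0.9999$. These figures are only illustrative. The limits may be approached slowly, and those data have dependent entries and varying covariates.

Our lower bounds apply to any larger model that contains independent entries with no covariate effect. Our upper bounds use independence across entries and identical distributions within an entry, and we do not prove them for general covariate effects. The lower bounds are also worst cases over heterogeneity. They are driven by a small fraction of entries that are usually zero and occasionally large. A parametric tail model or exact knowledge of each entry's mean could exclude these alternatives. A narrower interval than Theorem~\ref{thm:tail} allows must rely on some such information beyond \eqref{eq:class}.

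\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplement}

Positive constants $c,C$ may change between lines. They may depend on fixed parameters but not on $N$ or $T$.

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:coef}]
We have $g[0]=g(0)$ and $g[N]=g(1)$, so let $0<j<N$. The coefficients have generating function
\[
\sum_i\binom Nig[i]w^i=(1+w)^Ng\Big(\frac w{1+w}\Big).
\]
Put $w=-\zeta^2$ with $\operatorname{Re}\zeta\ge0$, and $v=(1+\zeta)/(1-\zeta)$. Then $|v|\ge1$, and $s=w/(1+w)$ satisfies $1-2s=(v+v^{-1})/2$. The function $v^{-D}g(s)$ is analytic for $|v|\ge1$, including infinity. The maximum principle gives $|g(s)|\le|v|^D\|g\|_\infty$. The generating function is therefore bounded by $\|g\|_\infty|1+\zeta|^{N+D}|1-\zeta|^{N-D}$.

Let $x=j/N$ and $\kappa=2\sqrt{x(1-x)}$. For $\zeta=\sqrt{x/(1-x)}\,e^{i\phi}$ we have $|1\pm\zeta|^2=(1\pm\kappa\cos\phi)/(1-x)$. Cauchy's formula on $|w|=x/(1-x)$ yields
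\[
b_j(x)|g[j]|\le\|g\|_\infty\frac2\pi\int_0^{\pi/2}(1+\kappa\cos\phi)^{(N+D)/2}(1-\kappa\cos\phi)^{(N-D)/2}\,d\phi .
\]
The logarithm of the integrand equals $NI(D/N)/2$ minus $N$ times the Kullback--Leibler divergence between Bernoulli laws with parameters $(1+D/N)/2$ and $(1+\kappa\cos\phi)/2$. By Pinsker's inequality, this divergence is at least $(D/N-\kappa\cos\phi)^2/2$. Write $A=\kappa\sqrt N$ and $d=D/\sqrt N$. Stirling's formula gives $b_j(x)\ge c/A$, so
\[
|g[j]|\le C\|g\|_\infty e^{NI(D/N)/2}\cdot A\int_0^{\pi/2}e^{-(d-A\cos\phi)^2/2}\,d\phi .
\]
If $A\le4d$, the last factor is at most $2\pi d$. If $A>4d$, the range $\phi\le\pi/3$ contributes at most $(\pi/3)Ae^{-A^2/32}\le C$. The remaining range contributes at most $C$, by the substitution $y=A\cos\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Let $y=\operatorname{artanh}(D/N)$, so that $\delta:=e^{-Dy}\cosh^Ny=e^{-NI(D/N)/2}$. Fix $j$ and write
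\[
f(\theta)=b_j\{\sin^2(\theta/2)\}=\sum_mf_me^{im\theta},\qquad f_m=f_{-m}.
\]
The identity $|\sin\{(\theta-iy)/2\}|^2+|\cos\{(\theta-iy)/2\}|^2=\cosh y$ gives
\begin{equation}\label{eq:shift}
|f(\theta-iy)|=\cosh^Ny\cdot b_j\{\tilde s(\theta)\},\qquad
\tilde s(\theta)=\frac{|\sin\{(\theta-iy)/2\}|^2}{\cosh y}\in[0,1].
\end{equation}
Let $k_y$ be the Poisson kernel, which is the probability density on the circle whose convolution multiplies the $m$th Fourier coefficient by $e^{-y|m|}$. Define
\[
F=e^{-Dy}\,(e^{iD\cdot}k_y)*f(\cdot-iy),\qquad F_0=e^{-2Dy}\,k_{2y}*f .
\]
The $m$th coefficient of $F$ is $f_m$ for $m\ge D$ and $f_me^{2y(m-D)}$ otherwise. It follows that the even function $E(\theta)=F(\theta)+F(-\theta)-F_0(\theta)$ has coefficient $f_m$ whenever $|m|\ge D$. Thus $f-E$ is a polynomial in $s$ of degree less than $D$, and $\int b_j\,d\Delta=\int E\,d\Delta$.

By \eqref{eq:shift}, $|F|\le\delta\,k_y*(b_j\circ\tilde s)$. Also $|F_0|\le\delta\,k_{2y}*f$. Hence $|E(\theta)|\le3\delta\int b_j\,d\lambda_\theta$ for a probability measure $\lambda_\theta$ that does not depend on $j$. If $\Delta\ne0$, take $\lambda$ to be the average of $\lambda_\theta$ under $|\Delta|/\|\Delta\|$.
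\end{proof}

We record three consequences. First, since $I(x)/x^2$ is increasing,
\begin{equation}\label{eq:below}
e^{NI(D/N)}\le T^{1-\eps}\quad\text{and}\quad D^2/N\le\log T\qquad\text{if }D\le(1-\eps)R .
\end{equation}
Second, if $\Delta$ annihilates the polynomials of degree at most $D$ for an integer $D\ge(1+\eps)R$, then for some probability measure $\lambda$,
\begin{equation}\label{eq:above}
\Big|\int b_j\,d\Delta\Big|\le3T^{-1/2-\eps}\|\Delta\|\int b_j\,d\lambda\qquad\text{for all }j.
\end{equation}
Indeed, the left side is zero if $D\ge N$, and otherwise $NI(D/N)\ge(1+\eps)^2\log T$. Both statements remain true with $(T/\sqrt N,R_1)$ in place of $(T,R)$.

Third, for two laws $P,P'$ of one entry's record, the squared Hellinger distance satisfies
\begin{equation}\label{eq:hell}
H^2=\int(\sqrt{dP}-\sqrt{dP'})^2\le\int\frac{(dP-dP')^2}{dP+dP'} .
\end{equation}
The total variation distance between their $T$-fold products is at most $\sqrt{TH^2}$. We call two populations \emph{indistinguishable} if the distance between their data laws tends to zero. For entries that are a fixed multiple of a Bernoulli variable, the number of positive responses is sufficient, so \eqref{eq:hell} can be computed from that count.

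\section{Proof of Theorem~\ref{thm:cutoff}}

The first claim follows from \eqref{eq:unbiased}, Proposition~\ref{prop:coef} and \eqref{eq:below}. The second uses the following construction.

\begin{lemma}[Interlacing measures]\label{lem:comb}
Let $\kappa\ge0$ be a cosine polynomial of degree at most $d<D$ with mean one. Let $\theta_i=(i+\frac12)\pi/D$ for $0\le i<D$. Let $\gamma^\pm$ place mass $\kappa(\theta_i)/D$, for each $i$, at the endpoint of $[i\pi/D,(i+1)\pi/D]$ where $\cos D\theta=\pm1$. Then $\gamma^\pm$ are probability measures, and $\gamma^+-\gamma^-$ annihilates the polynomials of degree less than $D-d$. Inside the $i$th interval, their survival functions differ in absolute value by $\kappa(\theta_i)/D$.
\end{lemma}

\begin{proof}
The midpoint rule with nodes $\theta_i$ is exact on $[0,\pi]$ for cosine polynomials of degree less than $2D$. So both measures have mass one. Since $\sin D\theta_i=(-1)^i$,
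\[
\int\cos m\theta\,d(\gamma^+-\gamma^-)=\frac2D\sin\frac{m\pi}{2D}\sum_i\kappa(\theta_i)\sin m\theta_i\sin D\theta_i .
\]
If $m+d<D$, the rule is again exact, and the corresponding integral vanishes by orthogonality. The last claim holds because mass moves only between the two ends of each interval.
\end{proof}

Now let $r\ge(1+\eps)R$, so $r\to\infty$. With $x=\cos\theta$, we have $h_r=\{P_{r-2}(x)-P_r(x)\}/(4r-2)$. Laplace's formula \cite[Theorem 8.21.2]{szego} gives, uniformly on compact subsets of $(0,\pi)$,
\[
h_r=(2\pi)^{-1/2}r^{-3/2}\big[\sqrt{\sin\theta}\,\sin\{(r-\tfrac12)\theta-\tfrac\pi4\}+o(1)\big].
\]
As a function of $x$, $h=h_r$ solves $(1-x^2)h''+r(r-1)h=0$. Therefore $h^2+(1-x^2)h'^2/\{r(r-1)\}$ has derivative $-2xh'^2/\{r(r-1)\}$, and the local maxima of $|h|$ decrease with $|x|$. It follows that $\ell_r\sim(2\pi)^{-1/2}r^{-3/2}$. It also follows that $h_r=-\ell_r\{\cos r\theta+o(1)\}$ uniformly on any shrinking neighborhood of $\pi/2$.

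Apply Lemma~\ref{lem:comb} with $D=r$ and $d=\lfloor\sqrt r\rfloor$. Let $\kappa$ be the average of the Fej\'er kernels of degree $d$ centered at $\pm\pi/2$. The measures $\gamma^\pm$ concentrate at $\pi/2$, so $\int h_r\,d\gamma^\pm=\mp\{1-o(1)\}\ell_r$. Eventually $r-d-1\ge(1+\eps/2)R$. Take $\lambda$ from \eqref{eq:above} for $\gamma^+-\gamma^-$, with $\eps/2$ in place of $\eps$.

Consider Bernoulli entries whose success probability has law $(1-\delta)\gamma^\pm+\delta\lambda$, where $\delta=1/\log T$. By \eqref{eq:hell}, $H^2\le36T^{-1-\eps}/\delta=o(1/T)$. The two populations are indistinguishable, and their values of $L_r(\bar Q)$ differ by $\{2-o(1)\}\ell_r$. Every estimator therefore has risk at least $\{1-o(1)\}\ell_r$ under one of them. The estimate zero has risk at most $\ell_r$.\qed

\section{Proof of Theorem~\ref{thm:tail}}
\subsection{Preliminary facts}

\paragraph{Regular variation.}
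In this section, $\nu$ is the spacing measure of $Q_*$. It has density $a(s)/s$ on $(0,1)$ and possibly an atom at one. By \eqref{eq:Rsize},
\begin{equation}\label{eq:Np}
Np\to0,\qquad Np\ge c/\log T,\qquad 1/p\le CT^2 .
\end{equation}
We use the uniform convergence theorem, Potter's bounds and Karamata's theorem \cite[Section 1.5]{bgt}. They show that $a(xp)/a(p)\to x^{-\xi}$ locally uniformly in $x>0$, and that $Q_*(1-s)/a(s)$ is slowly varying. Together with \eqref{eq:Np}, $\xi<1/2$ and $\inf Q_*'>0$, they give
\begin{gather}
a(s)\ge c\,a(p)(s/p)^{-\xi-1/2}\ge c\,a(p)\,p/s\qquad(p\le s<1),\label{eq:potter}\\
\nu((p,1])\le T^{o(1)}a(p),\qquad Np\,a(p)^2=o\{a(1/N)^2\}.\label{eq:rv}
\end{gather}
All populations with $\bar Q=Q_*$ have the same mean maximum $\mu=\int\{1-(1-s)^N\}\,d\nu$. Restricting this integral to $[1/N,2/N]$ for a lower bound, and splitting it at $p$ for an upper bound, gives
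\begin{equation}\label{eq:mu}
c\,a(1/N)\le\mu\le N\int_0^pa(s)\,ds+\nu((p,1])\le T^{o(1)}a(p).
\end{equation}
Let $M_*$ be the maximum of $N$ draws from $Q_*$. Potter's bounds and dominated convergence give $\E M_*^k\sim\Gamma(1-k\xi)Q_*(1-1/N)^k$ for $k=1,2$. Hence $\E M_*^2/\mu^2\to K_\xi$.

\paragraph{Christoffel functions.}
For $\alpha,\beta>-1$, let $\Psi_m^{\alpha,\beta}(s)$ be the sum of the squared orthonormal polynomials of degrees $0,\dots,m$ for the weight $s^\alpha(1-s)^\beta$ on $[0,1]$. For every polynomial $A$ of degree at most $m$,
\begin{equation}\label{eq:cs}
A(s)^2\le\Psi_m^{\alpha,\beta}(s)\int_0^1A(x)^2x^\alpha(1-x)^\beta\,dx,
\end{equation}
and at each $s$ some nonzero $A$ attains equality. The Jacobi polynomial $P_k^{(\alpha,\beta)}(1-2s)$ has squared norm asymptotic to $1/(2k)$. The Mehler--Heine formula \cite[Theorem 8.1.1]{szego} states that $k^{-\alpha}P_k^{(\alpha,\beta)}\{1-x^2/(2k^2)\}\to(x/2)^{-\alpha}J_\alpha(x)$ uniformly for bounded $x$. Summing the squares as a Riemann sum gives, uniformly for bounded $x\ge0$,
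\begin{equation}\label{eq:bessel}
m^{-2\alpha-2}\,\Psi_m^{\alpha,\beta}\Big(\frac{x^2}{4m^2}\Big)\longrightarrow(x/2)^{-2\alpha}\int_0^12vJ_\alpha(xv)^2\,dv=(x/2)^{-2\alpha-2}\cB_\alpha(x).
\end{equation}
The limit is positive and continuous, including at $x=0$. In particular, $p^{\alpha+1}\Psi_m^{\alpha,\beta}(p)\to\cB_\alpha(x)$ if $2m\sqrt p\to x>0$. If $\alpha>-1/2=\beta$, each Jacobi polynomial has its largest absolute value at $s=0$ \cite[Theorem 7.32.1]{szego}, and so does $\Psi_m^{\alpha,\beta}$.

\paragraph{A window.}
For odd $l$ and an integer $q\ge1$, put
\[
\chi_{l,q}(s)=\Big\{\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big\}^{2q}.
\]
This is the square of a polynomial in $s$ and has degree $q(l-1)$. On $[0,1]$ it is at most $\min\{1,(l^2s)^{-q}\}$. If $l\sqrt p\to x>0$, then $\chi_{l,q}(p)\to(\sin x/x)^{2q}$.

The last fact is a form of the Chebyshev--Markov--Stieltjes construction.

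\begin{lemma}\label{lem:cms}
Let $f$ be a polynomial of degree at most $D$ with $f\ge0$ on $[0,\infty)$ and $f(0)=0$. For each $p>0$ there is a polynomial $g$ of degree at most $D$ with $g(0)=0$ and
\[
g\le f(p)\ind_{(p,\infty)}\le g+f\quad\text{on }[0,\infty).
\]
\end{lemma}

\begin{proof}
The claim is preserved under nonnegative combinations of $f$. Factor $f$ over the reals. Its positive zeros have even multiplicity. The other factors are $s+b$ with $b\ge0$, or $(s-u)^2+v^2$. The latter is a nonnegative combination of $(s-u)^2$ and $1$ if $u>0$, and of $1,s,s^2$ otherwise. We may therefore assume that $f=s^k\prod_i(s-x_i)^2$, with $k\ge1$ and $x_i>0$, and that $D=\deg f$. If $f(p)=0$ or no $x_i$ exceeds $p$, take $g=0$.

Otherwise, let $g$ be the Hermite interpolant of degree at most $D$ that vanishes at $p$ and matches $f(p)\ind_{(p,\infty)}$ at the zeros of $f$, with multiplicity. Then $g+f$ satisfies the same conditions at the zeros and equals $f(p)$ at $p$.

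Let $G$ be either polynomial, and let $f$ have $n_0$ distinct zeros. These zeros and $p$ bound $n_0$ gaps. The endpoint values of $G$ increase across one gap, which is adjacent to $p$, and agree across the others. So $G'$ has $n_0-1$ zeros from Rolle's theorem and $D-n_0$ zeros from the multiplicities. These are all its zeros. Thus $G'>0$ on the exceptional gap, and on $(0,\infty)$ it changes sign exactly at the Rolle points and the $x_i$.

For $G=g$, the exceptional gap lies to the right of $p$, so every $x_i$ is a local maximum and every Rolle point is a local minimum. For $G=g+f$, it lies to the left of $p$, and the roles are reversed. The two inequalities follow from the interpolated values.
\end{proof}

\subsection{Attainment}

\emph{Coverage.} Take any population in $\cP_K$. By \eqref{eq:unbiased}, \eqref{eq:Rsize} and Proposition~\ref{prop:coef}, the left side of \eqref{eq:band} at the true spacing measure has expectation at most $C\sqrt{\log T/T}\,\E M_1$. Chebyshev's inequality gives $\frac12\le\bar M/\E M_1\le2$ with probability at least $1-4K/T$. By Markov's inequality, the true measure belongs to $\cC$ and $\bar M\le2\E M_1$, with probability $1-O(1/\sqrt{\log T})$. We work on this event and suppose that $\bar Q=Q_*$.

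\emph{Choice of polynomial.} Fix a small $\eps>0$ and $k\in\{1,2\}$, and put $\alpha=k-1-\xi>-1/2$. Choose integers $m$ and odd $l$ with $2m\sim(1-5\eps)R$ and $l\sim\eps R$. Write $\Psi=\Psi_m^{\alpha,-1/2}$ and $\chi=\chi_{l,3}$. Let $A$ attain equality in \eqref{eq:cs} at $p$, with $A(p)=1$, and set
\[
f(s)=(s/p)^kA(s)^2\chi(s)/\chi(p).
\]
Then $f\ge0$ on $[0,\infty)$, $f(0)=0$, $f(p)=1$, and eventually $\deg f\le(1-\eps)R$. On $[0,1]$ we have $A^2\le\Psi(0)/\Psi(p)\le C$, so
\begin{equation}\label{eq:fdecay}
f(s)\le C\min(s/p,\,p/s).
\end{equation}
For fixed $\delta\in(0,1)$, local uniform convergence gives
\[
\int_{[\delta p,\,p/\delta]}f\,d\nu\le\{1+o(1)\}\frac{a(p)}{\chi(p)p^{\alpha+1}}\int_0^1A^2s^\alpha\,ds\le\frac{\{1+o(1)\}a(p)}{\chi(p)\,p^{\alpha+1}\Psi(p)} .
\]
By \eqref{eq:fdecay} and Karamata's theorem, the rest of $(0,1]$ contributes at most $\{C\delta^{1-\xi}+o(1)\}a(p)$, with $C$ independent of $\delta$. Letting $\delta\downarrow0$ and using \eqref{eq:bessel},
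\begin{equation}\label{eq:fint}
\limsup\frac1{a(p)}\int f\,d\nu\le\frac{(\eps z/\sin\eps z)^6}{\cB_\alpha\{(1-5\eps)z\}} .
\end{equation}

\emph{Width.} Take $g$ from Lemma~\ref{lem:cms}, and let $G$ be $g$ or $g+f$. Then $|G-1|\le\ind_{[0,p]}+f$. By \eqref{eq:fdecay}, $\int_0^\pi|G-1|\,d\theta\le C\sqrt p\le C/R$. Since $G(0)=0$, we can therefore write $G=\sum_{1\le i\le(1-\eps)R}G_ie_i$ with $|G_i|\le C/R$. For every $\nu'\in\cC$, equations \eqref{eq:band}, \eqref{eq:below} and \eqref{eq:mu} give
\[
\Big|\int G\,d\nu'-\int G\,d\nu\Big|\le CT^{(1-\eps)/2}\,\frac{\mu\log T}{\sqrt T}=o\{a(p)\}.
\]
Also $\int g\,d\nu'\le\nu'((p,1])\le\int(g+f)\,d\nu'$. The width is thus at most $\int f\,d\nu+o\{a(p)\}$. Choose $k$ to attain the maximum in \eqref{eq:W}, and choose $\eps$ small in \eqref{eq:fint}. This proves (a).

\subsection{Optimality and validation}

Fix a small $\eps>0$ with $K_\xi/(1-\eps)<K$.

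\emph{Step 1: a large atom with unchanged moments.} Choose $m$ with $2m\sim(1+3\eps)R$. Let $\rho$ have density $a(p)(s/p)^{-\xi}/s$ on $[\eps p,1]$. Let $\mathcal V$ contain the polynomials of degree at most $2m+1$ that vanish at zero, and define
\[
w=\inf\Big\{\int f\,d\rho:\ f\in\mathcal V,\ f\ge0\text{ on }[\eps p,1],\ f(p)=1\Big\}.
\]
The functional $f\mapsto\int f\,d\rho-wf(p)$ is nonnegative on the members of $\mathcal V$ that are nonnegative on $[\eps p,1]$. The space contains $f(s)=s$, which is strictly positive there. By the M.~Riesz extension theorem, the functional is integration against a finite positive measure on $[\eps p,1]$. Adding $w\delta_p$ gives a measure $\rho^*$ on $[\eps p,1]$ that agrees with $\rho$ on $\mathcal V$ and has $\rho^*(\{p\})\ge w$.

By Luk\'acs's theorem \cite[Theorem 1.21.1]{szego}, every $f$ in the infimum has the form
\[
f(s)=s\{A_1(s)^2+(s-\eps p)(1-s)A_2(s)^2\},\qquad\deg A_1,\deg A_2\le m .
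\]
Write $\Psi_1=\Psi_m^{-\xi,0}$ and $\Psi_2=\Psi_m^{1-\xi,1}$. In the next two displays, $C_0$ depends only on $z$ and $\xi$, and $N$ is large. Applying \eqref{eq:cs} on $[0,\eps p]$ and at $p$, and then \eqref{eq:bessel}, gives
\[
\int_{\eps p}^1A_1^2s^{-\xi}ds\ge\Big(1-\int_0^{\eps p}\Psi_1s^{-\xi}ds\Big)\int_0^1A_1^2s^{-\xi}ds\ge(1-C_0\sqrt\eps)\frac{A_1(p)^2}{\Psi_1(p)} .
\]
For $s\ge\sqrt\eps\,p$ we have $s-\eps p\ge(1-\sqrt\eps)s$. Removing $[0,\sqrt\eps\,p]$ in the same way gives
\[
\int_{\eps p}^1(s-\eps p)(1-s)A_2^2s^{-\xi}ds\ge(1-C_0\sqrt\eps)\frac{A_2(p)^2}{\Psi_2(p)} .
\]
The sum of the two left sides is $\int f\,d\rho/\{a(p)p^\xi\}$, and $1=f(p)\le pA_1(p)^2+p^2A_2(p)^2$. By \eqref{eq:bessel},
\begin{equation}\label{eq:atom}
\liminf w/a(p)\ge(1-C_0\sqrt\eps)\,\cW_\xi\{(1+3\eps)z\}.
\end{equation}

\emph{Step 2: localization.} Let $k=\lceil4/\eps\rceil$, choose odd $l\sim\eps R/(k+1)$, and put $\chi=\chi_{l,k+1}$. The limit of $\chi(p)$ tends to one as $\eps\downarrow0$. Define the measures
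\[
\sigma_0=(1-\eps)\chi\rho,\qquad\sigma_1=(1-\eps)\chi\rho^*,\qquad\tau=T^{-\eps/2}\,\nu|_{(p,1]} .
\]
The measures $\sigma_0$ and $\sigma_1$ agree on polynomials that vanish at zero and have degree at most $D=2m+1-\deg\chi$. Eventually $D\ge(1+\eps)R$. Since $\chi\le C\min\{1,(p/s)^{k+1}\}$,
\begin{equation}\label{eq:sigmom}
\int s^i\,d\sigma_1=\int s^i\,d\sigma_0\le Ca(p)p^i,\qquad1\le i\le k .
\end{equation}
Both measures live on $[\eps p,1]$, so their masses are at most $Ca(p)$. By \eqref{eq:rv}, $\tau$ has mass at most $T^{-\eps/2+o(1)}a(p)$.

We claim that $\sigma_0\le(1-\eps/2)\nu$ for large $N$. On $[Bp,1]$, with $B$ a large constant, this follows from \eqref{eq:potter} and $\chi\le Cp/s$. On $[\eps p,Bp]$ it follows from local uniform convergence. Thus $\nu_0=\nu-\sigma_0-\tau$ is a positive measure for large $N$.

Let $\sigma_2$ be $\sigma_1$ with its atom at $p$ moved to $p+1/(NT^2)$. It has the same mass as $\sigma_1$, and $\int s\,d\sigma_2\le Ca(p)p$.

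\emph{Step 3: the populations.} Let $y_0=C_1a(p)$, where the constant $C_1$ is large enough that each $(\sigma_i+\tau)/y_0$ has mass at most $\eps$. Complete this measure by an atom at zero to a measure $\pi_i$ of mass $\eps$. For $i=0,1,2$, let $\Pi_i$ have two types of entry. With probability $1-\eps$, the entry has spacing measure $\nu_0/(1-\eps)$. With probability $\eps$, draw $S$ from $\pi_i/\eps$ and let the entry follow $y_0\operatorname{Bernoulli}(S)$.

The average spacing measure of $\Pi_i$ is $\nu-\sigma_0+\sigma_i$. Hence $\Pi_0$ has $\bar Q=Q_*$ exactly. The values $q_i$ of $\bar Q(1-p)$ under $\Pi_i$ satisfy
\begin{equation}\label{eq:gap}
q_2-q_1=\sigma_1(\{p\})\ge(1-\eps)\chi(p)w .
\end{equation}

We check \eqref{eq:class}. By \eqref{eq:sigmom}, \eqref{eq:rv} and \eqref{eq:mu}, each population has $|\E M_1-\mu|\le CNp\,a(p)=o(\mu)$. The first type has quantile function at most $Q_*/(1-\eps)$, so it contributes at most $\E M_*^2/(1-\eps)$ to $\E M_1^2$. By \eqref{eq:Np} and \eqref{eq:rv}, the second type contributes at most
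\[
y_0\Big\{N\int s\,d\sigma_i+\tau((p,1])\Big\}\le CNp\,a(p)^2=o(\mu^2).
\]
Thus $\limsup\E M_1^2/(\E M_1)^2\le K_\xi/(1-\eps)<K$, and eventually $\Pi_i\in\cP_K$.

\emph{Step 4: indistinguishability.} The data laws of $\Pi_1$ and $\Pi_2$ are within $1/T$ in total variation, by coupling the $NT$ responses. To compare $\Pi_0$ and $\Pi_1$, reveal each entry's type, which can only increase $H^2$. The first type contributes nothing. For the second, let $u_i(j)=\int b_j\,d\pi_i$ and $d_j=u_1(j)-u_0(j)$. The measure $\pi_1-\pi_0$ has total mass zero, so it annihilates all polynomials of degree at most $D$. By \eqref{eq:above},
\[
\sum_j|d_j|\le6T^{-1/2-\eps}.
\]
Put $j_0=\lceil T^{\eps/2}\rceil$. Markov's inequality for the $k$th factorial moment gives $\sum_{j>j_0}b_j(s)\le C(Ns/j_0)^k$. By \eqref{eq:sigmom},
\[
\sum_{j>j_0}|d_j|\le C(Np/j_0)^k\le CT^{-2}.
\]
Now let $j\le\min(j_0,N)$ and $s_1=\min(1,4j_0/N)$. The function $(N+1)b_j$ is a beta density with mean $(j+1)/(N+2)$, so it has mass at least $1/2$ on $[0,s_1]$. Since $b_j\le1$ and $Np\to0$, we get $\int_p^{s_1}b_j\,ds\ge1/(4N)$ for large $N$. By \eqref{eq:potter}, the density of $\nu$ on $(p,s_1)$ is at least $c\,a(p)pN^2/j_0^2$. Therefore
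\[
u_0(j)\ge\frac1{y_0}\int b_j\,d\tau\ge cT^{-\eps/2}\frac{Np}{j_0^2}\ge T^{-3\eps/2-o(1)} .
\]
Combining the last three displays with \eqref{eq:hell},
\[
H^2\le\sum_{j\le j_0}\frac{d_j^2}{u_0(j)}+\sum_{j>j_0}|d_j|\le T^{-1-\eps/2+o(1)}+CT^{-2}=o(1/T).
\]
All three populations are therefore indistinguishable.

\emph{Step 5: conclusion.} By \eqref{eq:atom} and \eqref{eq:gap}, a sufficiently small $\eps$ gives $q_2-q_1\ge\{\cW_\xi(z)-\eta\}a(p)$ for large $N$. An honest interval contains $q_i$ with probability at least $1-\gamma-o(1)$ under $\Pi_i$, and hence under $\Pi_0$. So under $\Pi_0$ it contains both $q_1$ and $q_2$ with probability at least $1-2\gamma-o(1)$. This proves (b). The forecast $q_i$ is strictly better under $\Pi_i$, so a selection rule is a test between $\Pi_1$ and $\Pi_2$. This proves (c).\qed

\medskip
The statement about jumps after Theorem~\ref{thm:tail} also follows. If $\nu'$ shares its first $\lfloor R\rfloor$ L-moments with $\nu$, then $\nu'(\{p\})\le\int f\,d\nu'=\int f\,d\nu$ for the polynomial $f$ in \eqref{eq:fint}. Conversely, $\nu-\sigma_0+\sigma_1$ shares these L-moments and has the atom \eqref{eq:gap}.

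\section{Proof of Theorem~\ref{thm:L1}}

Write $T_1=T/\sqrt N\ge\sqrt T$. Regard quantile functions as functions of $\theta$ through $u=\cos^2(\theta/2)$, so that $|du|=\frac12\sin\theta\,d\theta$.

\paragraph{Upper bound.}
Let $D=\lfloor(1-\eps)R_1\rfloor$ and define
\[
B(x)=\sum_{m\ge1}\frac{\sin mx}m,\qquad B_D(x)=\frac\pi{2D}\sum_{m=1}^{D-1}\cot\Big(\frac{m\pi}{2D}\Big)\sin mx .
\]
Favard's identity states that $\int_{-\pi}^\pi|B-B_D|\,dx=\pi^2/(2D)$ \cite[Chapter 7]{dl}.

The spacing measure $\nu$ of $\bar Q$ has mass at most one. Complete it to a probability measure by an atom at zero, so that $\int\cos m\phi\,\nu(d\phi)=1-c_m(\nu)$. For almost every $\theta\in(0,\pi)$,
\[
\bar Q=\int\ind\{\phi>\theta\}\,\nu(d\phi)=1-\frac\theta\pi-\frac1\pi\int\{B(\theta+\phi)+B(\theta-\phi)\}\,\nu(d\phi).
\]
By \eqref{eq:favard}, $\E\widetilde Q_D$ is the same expression with $B_D$ in place of $B$. The function $|B-B_D|$ is even and periodic. Hence $\int_0^\pi|\E\widetilde Q_D-\bar Q|\,d\theta\le\pi/(2D)$, and the bias in $L^1(du)$ is at most $\pi/(4D)$.

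For the variance, use Parseval's identity, $\cot x\le1/x$, \eqref{eq:unbiased} and Proposition~\ref{prop:coef}. Split the sum at $m=\sqrt N$ and apply \eqref{eq:below} with $T_1$:
\[
\E\int_0^\pi(\widetilde Q_D-\E\widetilde Q_D)^2\,d\theta\le\frac CT\sum_{m=1}^{D-1}\frac{(1+m^2/N)e^{NI(m/N)}}{m^2}\le\frac CT+\frac{CT_1^{-\eps}\log T}N .
\]
This is $o(R_1^{-2})$, because $R_1^2\le N\log T$ and $N\log T/T\to0$. Clipping and rearrangement do not increase the $L^1$ distance to $\bar Q$ \cite{cfg}. This proves the bound for $\widehat Q_D$. Letting $\eps\downarrow0$ gives the minimax upper bound.

\paragraph{Lower bound.}
Fix a small $\eps>0$. Put $D=\lceil(1+3\eps)R_1\rceil$, $d=\lfloor\eps R_1\rfloor$ and $n_0=\lfloor R_1/\log R_1\rfloor$. Divide $[\pi/2-\eps,\pi/2+\eps]$ into cells $A_1,\dots,A_{n_0}$ of length $h=2\eps/n_0$. Let $\kappa_k$ be the Fej\'er mean of degree $d$ of the even extension of $(\pi/h)\ind_{A_k}$. It is nonnegative and has mean one.

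Since $dh\to\infty$, we have $\kappa_k\ge\{1-o(1)\}\pi/h$ at all points of $A_k$ farther than $\sqrt{h/d}$ from its ends, uniformly in $k$. So the grid intervals contained in $A_k$ carry all but $o(1)$ of the total mass $\sum_i\kappa_k(\theta_i)/D=1$.

Take $\gamma_k^\pm$ from Lemma~\ref{lem:comb}. Eventually $D-d-1\ge(1+\eps)R_1$, so \eqref{eq:above} with $T_1$ supplies a measure $\lambda_k$ for $\gamma_k^+-\gamma_k^-$. For $\omega\in\{-1,1\}^{n_0}$, let the entries be Bernoulli with success probability drawn from
\[
\frac1{n_0}\sum_{k=1}^{n_0}\{(1-\eps)\gamma_k^{\omega_k}+\eps\lambda_k\}.
\]
By \eqref{eq:hell}, changing one sign gives
\[
TH^2\le\frac{36\,T\,T_1^{-1-2\eps}}{\eps n_0}\le CT_1^{-2\eps}\log N\longrightarrow0,
\]
where we used $\sqrt N\le R_1\le N$.

The average quantile function has the form $G_0+\sum_k\omega_kV_k$. By Lemma~\ref{lem:comb},
\[
\int_0^\pi|V_k|\,d\theta=\frac{(1-\eps)\pi}{2n_0D},
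\]
and a fraction $o(1)$ of this integral lies outside $A_k$. Thus every estimator satisfies
\[
\sum_k\int_{A_k}|\widehat Q-\bar Q|\,d\theta\ge\sum_k\int_{A_k}|\widehat Q-G_0-\omega_kV_k|\,d\theta-o(1/D).
\]
For the two values of $\omega_k$, the $k$th terms on the right add to at least $2\int_{A_k}|V_k|\,d\theta$. The two data laws are within $o(1)$ in total variation, uniformly in $k$ and the other signs. Averaging over $\omega$ therefore bounds the expected left side below by $\{1-\eps-o(1)\}\pi/(2D)$. On the cells, $|du|\ge\frac12\cos\eps\,d\theta$. Letting $\eps\downarrow0$ proves the lower bound, using Bernoulli entries only.\qed

\end{document}
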